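# Joint Metric Space Embeddings with Gromov–Wasserstein Marginal Penalization Are Homeomorphic

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed embedded Wasserstein distance of Beier, Piening, Beinert and Steidl draws two metric measure spaces in a common reference space. We ask whether the two pictures can differ topologically and prove that in $\mathbb R^d$ they cannot. For arbitrary inputs and every penalization parameter $\lambda$, the optimal plan between them is induced by a bi-Lipschitz homeomorphism of $\mathbb R^d$ with the sharp constant $1+2\lambda$. On a compact Riemannian manifold, the pictures remain ambient bi-Lipschitz equivalent if the input diameters do not exceed the injectivity radius, and this threshold is sharp on spheres. For large $\lambda$, we show that a convex body embedded jointly with a Lipschitz domain inherits all the homology of that domain. In particular, it acquires spurious holes with inradius of order $1/\lambda$, although both inputs embed isometrically.

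## 1. Introduction

A joint embedding places two datasets in one reference space, and a cluster or hole that appears in both pictures is usually read as shared structure. Beier et al. (2025) compute such embeddings by minimizing an optimal transport (OT) cost between the pictures plus $\lambda$ times their Gromov–Wasserstein (GW) distortions. In one experiment, they embed a bent rectangle together with a Swiss roll that has a hole. They observe that joint multidimensional scaling (JMDS), a free-support discretization of the same functional, draws a hole into the rectangle as well, while their grid-based solver does not.

This raises a question about the functional itself: *can an exact minimizer show a hole in only one of the two pictures?* We prove that it cannot. The two pictures have the same topology whatever the data are, so their topological agreement is no evidence that the inputs agree.

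### 1.1 Previous Work

We discuss the closest results on distortion-minimizing embeddings and on the regularity of OT.

**Structure of GW Embeddings.** Beier et al. (2025) prove that minimizers exist and identify their limits as $\lambda\to0$ and $\lambda\to\infty$. JMDS is due to Chen et al. (2023). For a single finite input, Clark et al. (2025) show that optimal embeddings are induced by maps. Murray & Pickarski (2024) study deterministic embeddings of a single general input and exhibit discontinuities under dimension reduction. Optimal maps for GW problems with fixed marginals are treated by Dumont et al. (2022). We know of no earlier result on the regularity of the plan between two joint embeddings or on their topology.

**Regularity of Transport Maps.** Continuity of optimal maps normally requires assumptions on the measures, such as density bounds and a convex target (Caffarelli, 1992) or log-concavity (Caffarelli, 2000). The same holds in unbalanced OT (Gallouët et al., 2021). On manifolds, even smooth densities can have discontinuous maps if the Ma–Trudinger–Wang condition fails (Loeper, 2009). A recent preprint obtains bi-Hölder maps under this condition and two-sided density bounds (OpenAI, 2026). Paty et al. (2020) impose bi-Lipschitz bounds as a constraint. In our setting, such bounds are generated by the GW penalty, and the measures may be atomic or fractal.

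Transport problems with two free marginals also appear in urban planning (Buttazzo & Santambrogio, 2005). Our extremal example is the homothety found for quadratic interactions by Santambrogio (2007).

**Techniques.** The Lipschitz regularity of contact sets of semiconcave functions is the mechanism behind Mather's graph theorem and Ilmanen's lemma (Mather, 1991; Bernard, 2010). We extend potentials by convex envelopes as in Azagra et al. (2018). From multidimensional scaling, we use the majorization and kink arguments of de Leeuw (1977; 1984) and perturbation bounds like those of Arias-Castro et al. (2020). Lemma A.3 is a variant of the $\varepsilon$-regularity theorem of De Philippis & Figalli (2015), proved by their iteration scheme.

### 1.2 Contribution

We establish the following results:

1. In $\mathbb R^d$, the two embeddings are related by a global bi-Lipschitz gradient map with the sharp constant $1+2\lambda$. This also holds for minimizers of the bi-convex relaxation.
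2. The same constant is valid on complete manifolds of nonnegative curvature, and a larger one on every compact manifold, for inputs of diameter at most the injectivity radius. On spheres, this bound on the diameter cannot be raised.
3. For large $\lambda$, the picture of a convex body contains a homeomorphic copy of its partner, up to a boundary layer. The resulting holes have inradius of exact order $1/\lambda$.
4. For finite inputs of different sizes, every minimizer splits a data point, so JMDS cannot attain the minimum. On a lattice, the bi-Lipschitz bound holds up to an explicit error.

The proofs are collected in Appendix A.

## 2. The Joint Embedding Problem

Let $\mathbb X_i=(X_i,d_{X_i},\xi_i)$, $i=1,2$, be compact metric spaces with fully supported probability measures, and let $(Z,d_Z)$ be the reference space. For $\lambda>0$, we set
$$D:=\max_{i}\operatorname{diam}X_i,\qquad L:=1+2\lambda .$$
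A *4-plan* is a compactly supported probability measure $\alpha$ on $X_1\times Z\times Z\times X_2$ with outer marginals $\xi_1,\xi_2$. We write its variables as $(x,z,w,y)$. The laws of $(x,z)$, $(y,w)$, $(z,w)$ and $(x,y)$ are denoted by $\gamma_1,\gamma_2,\pi$ and $\sigma$. The laws $\mu_1,\mu_2$ of $z,w$ are the *embeddings*, and $S_i:=\operatorname{supp}\mu_i$ are the *pictures*.

With the GW objective of Mémoli (2011),
$$G_i:=\iint\big(d_{X_i}(x,x')-d_Z(z,z')\big)^2\,\mathrm d\gamma_i(x,z)\,\mathrm d\gamma_i(x',z'),$$
the *relaxed embedded Wasserstein distance* is given in multi-marginal form by
$$\mathrm{EW}_\lambda^2(\mathbb X_1,\mathbb X_2)=\inf_\alpha F_\lambda(\alpha),\qquad F_\lambda(\alpha):=\int d_Z^2\,\mathrm d\pi+\lambda(G_1+G_2).\tag{1}$$
Beier et al. (2025) take $Z$ compact. The next proposition allows us to work in all of $\mathbb R^d$.

**Proposition 2.1.** *For $Z=\mathbb R^d$, problem (1) has a minimizer. For every minimizer, $\mu_1$ and $\mu_2$ have the same mean, and $S_1\cup S_2$ lies within distance $D$ of it.*

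Hence, if a compact set $Z\subset\mathbb R^d$ contains a ball of radius $D$, its minimizers are minimizers for $\mathbb R^d$.

For a 4-plan $\beta$, we define
$$V_1^\beta(x,z):=\int\big(d_{X_1}(x,x')-d_Z(z,z')\big)^2\,\mathrm d\beta(x',z',w',y'),$$
analogously $V_2^\beta(y,w)$, and the linearized cost
$$c_\beta(x,z,w,y):=\tfrac12d_Z^2(z,w)+\lambda V_1^\beta(x,z)+\lambda V_2^\beta(y,w).$$
We call $\alpha$ a *best response* if it minimizes $\int c_\beta\,\mathrm d\alpha$ among 4-plans for some $\beta$.

The derivative of $F_\lambda$ at $\alpha$ in the direction $\tilde\alpha-\alpha$ is $2\int c_\alpha\,\mathrm d(\tilde\alpha-\alpha)$. Thus every minimizer of (1) is a best response to itself. The bi-convex relaxation of Beier et al. (2025) has the objective $\int c_\beta\,\mathrm d\alpha$, up to a term depending only on $\beta$. Both components of its minimizers, and all exact unregularized block-coordinate updates, are therefore best responses too.

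## 3. Bi-Lipschitz Equivalence of the Embeddings

Our main result requires no further assumption on the inputs.

**Proposition 3.1.** *Let $Z=\mathbb R^d$ and $\lambda>0$, and let $\alpha$ be a best response, for example a minimizer of (1). Then there is $\varphi\in C^{1,1}(\mathbb R^d)$ with*
$$\frac1{1+2\lambda}\,I\preceq\nabla^2\varphi\preceq(1+2\lambda)\,I\quad\text{a.e.}$$
*such that $\pi=(\mathrm{Id},T)_\sharp\mu_1$ for $T:=\nabla\varphi$. In particular, $T$ is an $L$-bi-Lipschitz homeomorphism of $\mathbb R^d$ with $T(S_1)=S_2$. For every $\lambda$ and $d$, the constant is optimal, even among minimizers of (1).*

Consequently, the two pictures have the same connected components with the same masses, the same atom weights, the same Hausdorff dimension, and homeomorphic complements.

The underlying observation is that a distortion term $(a-d_Z(z,z'))^2$ is the squared distance from $z$ to the sphere of radius $a$ around $z'$. On a manifold, this remains true for $a$ up to the injectivity radius $\operatorname{inj}(Z)$.

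**Proposition 3.2.** *Let $Z$ be a complete connected Riemannian manifold without boundary and with sectional curvature at least $-\kappa^2$. Assume that $\kappa=0$ or that $Z$ is compact. Put $R:=\operatorname{diam}Z$, with $\kappa R:=0$ if $\kappa=0$. If $D\le\operatorname{inj}(Z)$, then every best response has the following properties.*

1. *The plan $\pi$ is the unique optimal plan between $\mu_1$ and $\mu_2$. It is induced by a bijection $T\colon S_1\to S_2$ such that $T$ and $T^{-1}$ are Lipschitz with constant $(1+2\lambda)\cosh(\kappa R)$.*
2. *The map $T$ extends to a bi-Lipschitz homeomorphism of $Z$ that is isotopic to the identity.*

On a round sphere, the injectivity radius equals the diameter, so all isometrically embeddable inputs are covered. Beyond this threshold, the conclusion fails.

**Proposition 3.3.** *Let $Z$ be a round sphere of diameter $R$. Let $\mathbb X_1$ consist of two equally weighted points at distance $a>R$, and let $\mathbb X_2$ be $Z$ with the uniform measure. For all large $\lambda$ and every minimizer of (1), $S_1$ has exactly two points and $S_2$ has more than two.*

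## 4. Spurious Holes for Large $\lambda$

If the inputs are not homeomorphic, at least one picture must have the wrong topology. We now determine which one in the setting of the introductory question.

Let $Z=\mathbb R^d$ with $d\ge2$. Let $X_i=\overline{\Omega_i}$, where $\Omega_i\subset\mathbb R^d$ are bounded open sets with Lipschitz boundary, not necessarily connected. They carry the Euclidean distance and the normalized Lebesgue measure.

First, we show that the embeddings may tear the inputs but never glue them.

**Proposition 4.1.** *There are $C$ and $\lambda_0$, depending only on $\Omega_1,\Omega_2$, such that the following holds for $\lambda\ge\lambda_0$ and every minimizer $\alpha$ of (1), after moving each $X_i$ by a rigid motion.*

1. *On $\operatorname{supp}\alpha$, we have $|z-x|+|w-y|\le C/\lambda$.*
2. *There are $C$-Lipschitz surjections $\rho_i\colon S_i\to X_i$ with $x=\rho_1(z)$ and $y=\rho_2(w)$ on $\operatorname{supp}\alpha$.*

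Thus $S_1$ is metrically close to $X_1$, and $\tau:=\rho_2\circ T$ maps it continuously onto $X_2$. If $X_1$ is convex, this map is invertible away from the boundary.

**Proposition 4.2.** *Assume in addition that $\Omega_1$ is convex.*

1. *For every compact $Y\subset\Omega_2$, there is $\lambda_Y$ such that, for $\lambda\ge\lambda_Y$ and every minimizer, $\tau$ maps $\tau^{-1}(Y)\subset S_1$ homeomorphically onto $Y$.*
2. *For all large $\lambda$ and every minimizer, $\tau\colon S_1\to X_2$ has a right homotopy inverse. In particular, each singular homology group $H_k(X_2)$ is a direct summand of $H_k(S_1)$.*
3. *Suppose that a bounded component of $\mathbb R^d\setminus X_2$ contains a ball of radius $r$. For all large $\lambda$ and every minimizer, a bounded component of $\mathbb R^d\setminus S_1$ contains an open ball of radius*
$$\frac{r-C/\lambda}{1+2\lambda},$$
*and no bounded component contains a ball of radius larger than $2C/\lambda$.*

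For instance, a rectangle embedded jointly with a perforated rectangle has a hole for every large finite $\lambda$. The hole closes only in the limit $\lambda\to\infty$. We do not exclude additional topology in the boundary layer $S_1\setminus\tau^{-1}(Y)$.

## 5. Finite Inputs, Grids and JMDS

For finite inputs with uniform weights, JMDS is problem (1) restricted to plans for which $\gamma_1,\gamma_2$ are induced by maps. For a single input, this restriction costs nothing (Clark et al., 2025). For two inputs, the situation is different.

**Proposition 5.1.** *Let $Z=\mathbb R^d$, and let $X_i$ have $n_i$ points. If $\gamma_1$ and $\gamma_2$ are induced by maps for some minimizer of (1), then $n_1=n_2$ and the weights of $\xi_1,\xi_2$ agree up to a permutation. In particular, no JMDS configuration attains $\mathrm{EW}_\lambda^2$ if $n_1\ne n_2$.*

On a lattice, the bi-Lipschitz bound acquires an error of order $(1+2\lambda)h$.

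**Proposition 5.2.** *Let $Z=h\mathbb Z^d$ with the Euclidean distance. For every best response and all $(z,w),(z',w')\in\operatorname{supp}\pi$,*
$$|w-w'|\le(1+2\lambda)\big(|z-z'|+\sqrt d\,h\big),$$
*and the same holds with the two embeddings exchanged.*

In the experiment from the introduction, the grid solver uses $\lambda=100$ and $h\approx0.027$, so a radius of $r/201$ is far below the mesh size. JMDS is run with $\lambda=10$ and no grid. This suggests why only JMDS shows the hole. It is not a proof about that experiment, which also involves surface distances and entropic regularization.

## 6. Conclusion

GW marginal penalization forces two joint embeddings to be ambient bi-Lipschitz equivalent. In Euclidean space, a hole or gap in one picture can be shrunk in the other by a factor of at most $1+2\lambda$, but it cannot be removed. A feature that scales like $1/\lambda$ may therefore have been copied from the partner. Our analysis does not cover entropic regularization or active boundary constraints on $Z$. The topology of the boundary layer in Proposition 4.2 also remains open.

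## A. Proofs

In $\mathbb R^d$, we write $e(v):=v/|v|$ and $e(0):=0$. By $B_r$ we denote the open ball of radius $r$ around $0$.

**Proof of Proposition 2.1.** Let $\alpha$ be a 4-plan, and write its variables here as $(x_1,z_1,z_2,x_2)$. The functions
$$g_i(x_i,z_i):=\int d_{X_i}(x_i,x')\,e(z_i-z')\,\mathrm d\gamma_i(x',z')$$
satisfy $|g_i|\le D$ and, by antisymmetry, $\int g_i\,\mathrm d\alpha=0$.

Replace $z_i$ by bounded Borel functions $\zeta_i$ of all four variables, with means $m_i$. We apply the inequality $(a-|v|)^2\le a^2+|v|^2-2a\langle e(z_i-z_i'),v\rangle$ with $a=d_{X_i}(x_i,x_i')$ and $v=\zeta_i-\zeta_i'$. It shows that the new plan has energy at most
$$\text{const}+\int|\zeta_1-\zeta_2|^2\,\mathrm d\alpha+2\lambda\sum_{i=1}^2\int|\zeta_i-m_i-g_i|^2\,\mathrm d\alpha,$$
with equality for $\zeta_i=z_i$. This quadratic expression is minimized exactly by
$$\zeta_1=m+\frac{Lg_1+g_2}{L+1},\qquad\zeta_2=m+\frac{g_1+Lg_2}{L+1},\qquad m\in\mathbb R^d.$$
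Hence the infimum in (1) may be taken over plans with $|z_i|\le D$. These form a weakly compact set on which $F_\lambda$ is continuous, so a minimizer exists. For any minimizer, $(z_1,z_2)$ must itself have the displayed form almost surely, which gives the remaining claims. $\square$

**Semiconcave Functions.** Let $Z$ be as in Proposition 3.2. Put $\Theta:=\kappa R\coth(\kappa R)$ and $\Lambda:=\sinh(\kappa R)/(\kappa R)$, both equal to $1$ if $\kappa=0$. Then $\Theta\Lambda=\cosh(\kappa R)$.

We call a continuous function $u$ *$K$-concave* if $t\mapsto u(g(t))-Kt^2/2$ is concave along every unit-speed geodesic $g$. This property passes to averages and pointwise minima. At every $z$, such a function has a *supergradient* $p\in T_zZ$, meaning that
$$u(\exp_zv)\le u(z)+\langle p,v\rangle+\tfrac K2|v|^2\quad\text{for all }v\in T_zZ.\tag{2}$$
If $u\ge0$, the choice $v=-p/K$ shows that every supergradient satisfies
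$$|p|^2\le2Ku(z).\tag{3}$$

Call $q\in T_zZ$ *minimal* if $d_Z(z,\exp_zq)=|q|$. We use two standard consequences of the Hessian and Toponogov comparison theorems (Cheeger & Ebin, 1975; Cordero-Erausquin et al., 2001):

- The function $\frac12d_Z^2(\cdot,w)$ is $\Theta$-concave. If $w=\exp_zq$ with $q$ minimal, then $-q$ is a supergradient at $z$.
- For minimal $q,q'\in T_zZ$, we have $d_Z(\exp_zq,\exp_zq')\le\Lambda|q-q'|$.

**Lemma A.1.** *Let $\alpha$ be a best response to $\beta$, and set $\bar c(x,y):=\min_{z,w}c_\beta(x,z,w,y)$.*

1. *There are continuous $f_i\colon X_i\to\mathbb R$ such that $\mathcal H:=c_\beta-f_1(x)-f_2(y)$ is nonnegative and vanishes on $\operatorname{supp}\alpha$. Moreover, $c_\beta=\bar c$ on $\operatorname{supp}\alpha$, and $\sigma$ is an optimal plan for the cost $\bar c$.*
2. *If $D\le\operatorname{inj}(Z)$, then $V_i^\beta(x,\cdot)$ is $2\Theta$-concave. There are $2\lambda\Theta$-concave functions $u_1,u_2$, bounded below, such that*
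$$H(z,w):=\tfrac12d_Z^2(z,w)+u_1(z)+u_2(w)$$
*is nonnegative and vanishes on $\operatorname{supp}\pi$.*

*Proof.* 1. The cost $c_\beta$ is coercive in $(z,w)$, uniformly in $(x,y)$. Hence the minimum defining $\bar c$ is attained in a fixed compact set, and $\bar c$ is continuous. By measurable selection, every coupling of $\xi_1,\xi_2$ lifts to a 4-plan on which $c_\beta=\bar c$. Therefore $\sigma$ is $\bar c$-optimal and $c_\beta=\bar c$ on $\operatorname{supp}\alpha$. Kantorovich duality (Villani, 2009, Thm. 5.10) provides continuous $f_i$ with $f_1+f_2\le\bar c$ and equality on $\operatorname{supp}\sigma$.

2. For $0\le a\le D$, we claim that
$$\big(a-d_Z(z,z')\big)^2=\min\{d_Z^2(z,p):d_Z(p,z')=a\}.$$
The triangle inequality gives "$\le$". For equality, take a unit-speed minimizing geodesic from $z'$ to $z$ and extend it if necessary. Since $a\le\operatorname{inj}(Z)$, it is minimizing up to time $\max\{a,d_Z(z,z')\}$. Its point $p$ at time $a$ realizes the minimum.

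Thus the left-hand side is $2\Theta$-concave in $z$, and so is the average $V_i^\beta(x,\cdot)$. We set $u_i(z):=\min_{x\in X_i}(\lambda V_i^\beta(x,z)-f_i(x))$. Then $H=\min_{x,y}\mathcal H$, and the assertion follows from part 1. $\square$

**Lemma A.2.** *Let $u$ be $K$-concave, and let $v\colon Z\to\mathbb R$ be such that $H(z,w):=\frac12d_Z^2(z,w)+u(z)+v(w)\ge0$. Then any two zeros $(z,w),(z',w')$ of $H$ satisfy*
$$d_Z(w,w')\le\Lambda(\Theta+K)\,d_Z(z,z').$$

*Proof.* Put $K':=\Theta+K$, so that $H$ is $K'$-concave in its first argument. Let $p$ be a supergradient of $u$ at $z$, and write $w=\exp_zq$, $w'=\exp_zq'$ with $q,q'$ minimal.

The vector $p-q$ is a supergradient of $H(\cdot,w)$ at its zero $z$, so $p=q$ by (3). Hence $q-q'$ is a supergradient of $H(\cdot,w')$ at $z$, and (3) gives
$$|q-q'|^2\le2K'H(z,w').$$
At its zero $z'$, the function $H(\cdot,w')$ has the supergradient $0$. By (2), $H(z,w')\le\frac{K'}2d_Z^2(z,z')$. Altogether, $d_Z(w,w')\le\Lambda|q-q'|\le\Lambda K'd_Z(z,z')$. $\square$

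**Proof of Proposition 3.1.** 1. With $u_i$ from Lemma A.1, put $U_i:=\frac12|\cdot|^2+u_i$. These functions are $L$-concave, and $H(z,w)=U_1(z)+U_2(w)-\langle z,w\rangle$.

Let $(z_0,w_0)\in\operatorname{supp}\pi$. By (2) and (3), $H(z_0,w)\le\frac L2|w-w_0|^2$. Therefore
$$0\le H(z,w)\le\tfrac L2|w-w_0|^2+U_1(z)-U_1(z_0)-\langle z-z_0,w\rangle .$$
Choosing $w=w_0+(z-z_0)/L$, we obtain
$$U_1(z)\ge U_1(z_0)+\langle w_0,z-z_0\rangle+\tfrac1{2L}|z-z_0|^2 .$$
So $U:=U_1-\frac1{2L}|\cdot|^2$ has an affine minorant with slope $w_0-z_0/L$ that touches it at $z_0$. Its convex envelope $\check U$ is thus finite and has this slope as a subgradient at $z_0$.

2. The function $U$ is $(L-1/L)$-concave. For every convex combination $z=\sum_jt_jz_j$ and every $v$,
$$\check U(z+v)+\check U(z-v)\le\sum_jt_j\big(U(z_j+v)+U(z_j-v)\big)\le2\sum_jt_jU(z_j)+(L-\tfrac1L)|v|^2 .$$
Taking the infimum over all such combinations shows that $\check U$ is $(L-1/L)$-concave as well. Hence $\varphi:=\check U+\frac1{2L}|\cdot|^2$ is $1/L$-strongly convex and $L$-concave. It is therefore $C^{1,1}$ with the stated Hessian bounds, and $\nabla\varphi(z_0)=w_0$ by step 1.

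3. For optimality, let $X_1$ be a single point, and let $X_2$ consist of two equally weighted points at distance $a>0$. For a minimizer, the equation $\nabla_z\mathcal H=0$ on $\operatorname{supp}\alpha$ reads $w=Lz-2\lambda m$, where $m$ is the mean of $\mu_1$. So $S_2$ is a dilation of $S_1$ by the factor $L$.

It remains to see that $S_2$ is not a single point. In that case the energy would be at least $\lambda a^2/2$. Placing $X_1$ at $0$ and $X_2$ at $\pm t$ on a line costs $t^2+\lambda(a-2t)^2/2$, which is smaller for small $t>0$. Exchanging the inputs shows that the lower Hessian bound is optimal too. $\square$

**Proof of Proposition 3.2.** 1. We apply Lemma A.2 to the function $H$ of Lemma A.1 in both variables, with $K=2\lambda\Theta$. It follows that $\{H=0\}$ is the graph of a bi-Lipschitz map with constant $L\Theta\Lambda=L\cosh(\kappa R)$. Let $T$ be its restriction to $S_1$.

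For couplings of $\mu_1$ and $\mu_2$, the integrals of $H$ and $\frac12d_Z^2$ differ by a constant. Since $\int H\,\mathrm d\pi=0$, a coupling is optimal exactly if it is concentrated on $\{H=0\}$. The only such coupling is $\pi$.

2. Let $(z,w)\in\operatorname{supp}\pi$. Since $H(\cdot,w)$ is minimal at $z$ and $u_1$ is $2\lambda\Theta$-concave, the second difference quotients of $d_Z^2(\cdot,w)$ at $z$ are bounded below. At a cut point of $w$, they are unbounded below (Cordero-Erausquin et al., 2001, Prop. 2.5). So the compact set $\operatorname{supp}\pi$ avoids the cut locus, and minimizing geodesics depend smoothly on their endpoints near it.

Let $t\mapsto T_t(z)$, $t\in[0,1]$, be the minimizing geodesic from $z$ to $T(z)$. Its position and velocity are Lipschitz in $(t,z)\in[0,1]\times S_1$.

3. For $0<t\le\frac12$, set
$$v_t(p):=\min_w\Big(\frac{d_Z^2(p,w)}{2(1-t)}+u_2(w)\Big).$$
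Then $tv_t$ is $\Theta$-concave. We have $d_Z^2(z,p)/t+d_Z^2(p,w)/(1-t)\ge d_Z^2(z,w)$, with equality if $p$ is the point at time $t$ of a minimizing geodesic from $z$ to $w$. Hence
$$\tfrac12d_Z^2(z,p)+tu_1(z)+tv_t(p)$$
is nonnegative and vanishes at $(z,T_t(z))$ for $z\in S_1$. Lemma A.2, with $p$ as the first variable, yields
$$d_Z(z,z')\le2\Theta\Lambda\,d_Z(T_t(z),T_t(z')).$$
For $t\ge\frac12$, the symmetric argument gives the same bound for $d_Z(T(z),T(z'))$. Together with step 1, this shows that $(t,z)\mapsto(t,T_t(z))$ is bi-Lipschitz.

4. Consequently, $(t,T_t(z))\mapsto\partial_tT_t(z)$ is a well-defined Lipschitz vector field on a compact subset of $[0,1]\times Z$. Using McShane's extension in finitely many charts and a partition of unity, we extend it to a compactly supported Lipschitz time-dependent field on $Z$. Its flow consists of bi-Lipschitz homeomorphisms. By uniqueness of trajectories, the flow coincides with $T_t$ on $S_1$. $\square$

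**Proof of Proposition 3.3.** Consider a minimizer. Let $z_+,z_-$ be independent random points whose laws are the conditional laws of $z$ given the two points of $X_1$. Put $m:=\mathbb E\,d_Z(z_+,-z_-)$. Since $d_Z(z_+,z_-)=R-d_Z(z_+,-z_-)$, we have
$$G_1\ge\tfrac12\mathbb E\big(a-d_Z(z_+,z_-)\big)^2\ge\tfrac12(a-R)^2+(a-R)m.$$
By independence, there is $p\in Z$ with $\mathbb E\,d_Z(z_+,p)\le m$. The triangle inequality then gives $\mathbb E\,d_Z(z_-,-p)\le2m$.

Moving the two points of $X_1$ to $\pm p$ reduces $G_1$ to $\frac12(a-R)^2$. It increases the transport term by at most $2R\cdot\frac12(m+2m)=3Rm$. If $\lambda(a-R)>3R$, minimality forces $m=0$. By independence, $S_1$ is then an antipodal pair.

Replacing $w$ by $y$ shows that $\lambda G_2\le R^2$. Choose $r>0$ such that $d_Z(y,y')<r$ has probability $\frac14$ under $\xi_2\otimes\xi_2$. If $S_2$ had at most two points, then $w=w'$ would have probability at least $\frac12$, and so $G_2\ge r^2/4$. This is impossible for $\lambda>4R^2/r^2$. $\square$

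**Proof of Proposition 4.1.** Constants $c,C>0$ depend only on $\Omega_1,\Omega_2$ and may change from line to line, and $\lambda$ is large. By Proposition 2.1, we may assume that all $\xi_i$ and $\mu_i$ have mean zero and are supported in $\overline{B_D}$. We write $V_i:=V_i^\alpha$ and $B:=B_{2D}$. Statements about one input are proved for $i=1$.

1. *Mean square estimate.* The kernel $\langle x,x'\rangle-\langle z,z'\rangle$ is the double centering of $-\frac12(|x-x'|^2-|z-z'|^2)$. Double centering is an orthogonal projection in $L^2(\gamma_1\otimes\gamma_1)$, so this kernel has norm at most $C\sqrt{G_1}$.

Let $\Sigma:=\int xx^\top\mathrm d\gamma_1\succ0$ and $\Xi:=\int xz^\top\mathrm d\gamma_1$. Integrating the kernel against $x'$, and then against $x^\top$, gives
$$\|\Sigma x-\Xi z\|_{L^2(\gamma_1)}\le C\sqrt{G_1},\qquad|\Sigma^2-\Xi\Xi^\top|\le C\sqrt{G_1}.$$
Thus the singular values of $\Sigma^{-1}\Xi$ are within $C\sqrt{G_1}$ of $1$, and this matrix is equally close to an orthogonal one. After an orthogonal transformation of $X_1$, we get $\|z-x\|_{L^2}\le C\sqrt{G_1}$.

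Comparing $\alpha$ with the law of $(x,x,y,y)$ yields
$$\lambda(G_1+G_2)\le\int\big(|x-y|^2-|z-w|^2\big)\,\mathrm d\alpha\le C\big(\sqrt{G_1}+\sqrt{G_2}\big).$$
Hence $\|z-x\|_{L^2}+\|w-y\|_{L^2}\le C/\lambda$.

2. *Uniform estimate.* For $x\in B$ and $z\in\mathbb R^d$, we have
$$\int(|x-x'|-|z-x'|)^2\,\mathrm d\xi_1(x')\ge c|z-x|^2 .$$
For $|z|>10D$, this holds pointwise. For $|z|\le10D$, the integrand is at least $c(|x-x'|^2-|z-x'|^2)^2$. The mean of this square is at least the variance of $2\langle z-x,x'\rangle$, which gives the bound.

By step 1 and the triangle inequality in $L^2(\gamma_1)$, it follows that
$$V_1(x,z)\ge c|z-x|^2-C\lambda^{-2},\qquad V_1(x,x)\le C\lambda^{-2}.$$
Now let $x,y\in B$ be arbitrary, let $(z,w)$ minimize $c_\alpha(x,\cdot,\cdot,y)$, and put $s:=|z-x|+|w-y|$. Comparison with $(z,w)=(x,y)$ gives $c\lambda s^2\le Cs+C/\lambda$, that is,
$$|z-x|+|w-y|\le C/\lambda.\tag{4}$$
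By Lemma A.1, this applies on $\operatorname{supp}\alpha$ and proves the first assertion.

3. *No gluing.* Let $(x,z,w,y)$ and $(\tilde x,\tilde z,\tilde w,\tilde y)$ belong to $\operatorname{supp}\alpha$. Since $\mathcal H$ is nonnegative and vanishes at both points,
$$\begin{aligned}\mathcal H(x,\tilde z,\tilde w,\tilde y)&\le\mathcal H(x,\tilde z,\tilde w,\tilde y)+\mathcal H(\tilde x,z,w,y)\\&=2\lambda\int\big(|x-x'|-|\tilde x-x'|\big)\big(|z-z'|-|\tilde z-z'|\big)\,\mathrm d\gamma_1(x',z')\\&\le2\lambda|x-\tilde x||z-\tilde z|.\end{aligned}$$
The $L$-concave function $\mathcal H(x,\cdot,\tilde w,\tilde y)$ has at $\tilde z$ the supergradient
$$\tilde z-\tilde w+2\lambda\int\big(\tilde z-z'-d_{X_1}(x,x')\,e(\tilde z-z')\big)\,\mathrm d\gamma_1(x',z').\tag{5}$$
By (3), this vector vanishes if $x$ is replaced by $\tilde x$. Hence it equals $-2\lambda m$, where
$$m:=\int\big(|x-x'|-|\tilde x-x'|\big)\,e(\tilde z-z')\,\mathrm d\gamma_1(x',z').$$
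Applying (3) once more, we obtain
$$|m|^2\le(L/\lambda)|x-\tilde x||z-\tilde z|\le3|x-\tilde x||z-\tilde z|.\tag{6}$$

To bound $m$ from below, define
$$A_i(x):=\int e(x-x')\,e(x-x')^\top\,\mathrm d\xi_i(x').$$
On $B$, we have $A_1\succeq(3D)^{-2}\Sigma$. Since $d\ge2$, the integral $\int|\tilde x-x'|^{-1}\,\mathrm d\xi_1(x')$ is bounded. Using $|e(v')-e(v)|\le2|v'-v|/|v|$ and (4), we find
$$|m-A_1(\tilde x)(x-\tilde x)|\le C|x-\tilde x|\big(|x-\tilde x|+\lambda^{-1}\big).$$
If $|x-\tilde x|$ is below a small constant, then $|m|\ge c|x-\tilde x|$, and (6) gives $|x-\tilde x|\le C|z-\tilde z|$. Otherwise, this inequality follows directly from (4). So $x=\rho_1(z)$ for a Lipschitz map $\rho_1$, which is surjective because $\xi_1$ has full support. $\square$

The next lemma excludes tears where a plan is close to the identity. We call a set *$b$-monotone* if $\sum_jb(x_j,y_j)\ge\sum_jb(x_{j+1},y_j)$ for all finite cycles of its points. Supports of optimal plans for a continuous cost $-b$ have this property. By Rockafellar's theorem, a compact $\langle\cdot,\cdot\rangle$-monotone set is contained in $\{(x,y):x\in\partial\psi(y)\}$ for a finite convex function $\psi$ on $\mathbb R^d$ (Villani, 2009, Ch. 5).

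**Lemma A.3.** *Let $\eta:=1/100$. There is $\delta=\delta(d)>0$ with the following property. Let $\sigma$ be a finite measure on $\mathbb R^d\times\mathbb R^d$ with compact support $\Gamma\ni(0,0)$, and let $b\in C^2(B_2\times B_2)$. Assume that*

- *(i) $|x-y|\le\eta$ for all $(x,y)\in\Gamma$ with $\min\{|x|,|y|\}\le1$;*
- *(ii) on $B_2$, both marginals of $\sigma$ have constant densities in $[1-\delta,1+\delta]$;*
- *(iii) $\Gamma\cap(B_2\times B_2)$ is $b$-monotone, and $|D_y\nabla_xb-I|\le\delta(|x|+|y|)^{1/2}$ on $B_2\times B_2$.*

*Then $(x,0)\in\Gamma$ implies $x=0$.*

*Proof.* 1. Consider a sequence of such configurations with $\delta_n\to0$, and restrict $\Gamma_n$ and $\sigma_n$ to $\overline{B_1}\times\overline{B_1}$. Along a subsequence, the restrictions converge to a set $\Gamma'$ in the Hausdorff sense and weakly to a measure $\sigma'$ supported in $\Gamma'$. By (i) and (ii), both marginals of $\sigma'$ equal the Lebesgue measure on $B_{3/4}$.

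By (iii), $b_n(x,y)-b_n(x,0)-b_n(0,y)+b_n(0,0)\to\langle x,y\rangle$ uniformly. Hence there is a convex $\psi$ with $x\in\partial\psi(y)$ on $\Gamma'$. We have $0\in\partial\psi(0)$ and may assume $\psi(0)=0$.

By (i), $|\nabla\psi(y)-y|\le\eta$ at all points of differentiability in $B_{3/4}$, and thus the same bound holds for all subgradients there. In particular, $\partial\psi(B_{1/2})\subset B_{3/4}$. The points $x$ that belong to two different subdifferentials form a Lebesgue null set. Therefore
$$|\partial\psi(E)|=\sigma'(\mathbb R^d\times E)=|E|\quad\text{for Borel sets }E\subset B_{1/2}.$$
This means that $\det\nabla^2\psi=1$ in $B_{1/2}$ in the sense of Alexandrov.

Since $|\psi-\frac12|\cdot|^2|\le\eta$ on $B_{3/4}$, the convex set $\{\psi<1/16\}$ lies between $B_{0.3}$ and $B_{0.4}$. By the Pogorelov–Calabi theory, an Alexandrov solution with constant boundary values on such a domain is smooth, with interior derivative bounds depending only on $d$ (Figalli, 2017, Ch. 3). So there is $K=K(d)\ge1$ such that, on $B_{1/4}$,
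$$K^{-2}I\preceq\nabla^2\psi\preceq K^2I,\qquad|\nabla\psi(y)-N^2y|\le\tfrac K2|y|^2,\qquad N:=\nabla^2\psi(0)^{1/2}.$$
Note that $\det N=1$ and $|N|,|N^{-1}|\le K$.

2. Put $\theta:=\eta K^{-8}$ and introduce coordinates by
$$x=\theta N\bar x,\qquad y=\theta N^{-1}\bar y.\tag{7}$$
Let $(x,y)\in\Gamma'$ satisfy $\min\{|\bar x|,|\bar y|\}\le1$. Then $|y|\le K\theta+\eta<\frac14$, so $x=\nabla\psi(y)$ and $|y|\le K^2|x|$. It follows that $|y|\le K^3\theta$ and
$$|\bar x-\bar y|\le\frac K\theta|x-N^2y|\le\frac{K^8\theta}2=\frac\eta2 .$$
By (i), every point of $\Gamma_n$ with $\min\{|\bar x|,|\bar y|\}\le1$ lies in $\overline{B_1}\times\overline{B_1}$. Hence, for large $n$, $\Gamma_n$ satisfies (i) in the coordinates (7).

Arguing by contradiction, we obtain $\delta(d)>0$ such that every configuration satisfying (i)–(iii) again satisfies (i) in the coordinates (7), for some symmetric $N$ with $\det N=1$ and $|N|,|N^{-1}|\le K$.

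3. After multiplying $\sigma$ by $\theta^{-d}$ and $b$ by $\theta^{-2}$, conditions (ii) and (iii) persist as well. Indeed, the new mixed derivative is $N(D_y\nabla_xb)N^{-1}$, and $K^2(K\theta)^{1/2}\le1$. We can therefore iterate. If $(x,0)\in\Gamma$, condition (i) after $k$ steps gives $|x|\le(K\theta)^k\eta$, which tends to zero. $\square$

**Proof of Proposition 4.2.** We keep the notation of the proof of Proposition 4.1.

1. *Regularity of $V_i$.* Since $\rho_i$ is $C$-Lipschitz and pushes $\mu_i$ to $\xi_i$, balls of radius $s$ have $\mu_i$-mass at most $Cs^d$. Thus both marginals of $\gamma_i$ have densities bounded by $C$. As $d\ge2$, the integrals of $|x-x'|^{-3/2}$ and $|z-z'|^{-3/2}$ against $\gamma_i$ are bounded uniformly in $(x,z)$.

On bounded sets, the second derivatives of the integrand of $V_i$ are bounded by $C(1+|x-x'|^{-1}+|z-z'|^{-1})$ and hence uniformly integrable. So $V_i\in C^2$, with
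$$\begin{aligned}P_i&:=D_z\nabla_zV_i=2I-2\int|x-x'|\,De(z-z')\,\mathrm d\gamma_i,\\Q_i&:=D_x\nabla_zV_i=-2\int e(z-z')\,e(x-x')^\top\,\mathrm d\gamma_i,\end{aligned}$$
where $De(v)=(I-e(v)e(v)^\top)/|v|$. We have
$$|De(v)-De(v')|\le C|v-v'|^{1/2}\big(|v|^{-3/2}+|v'|^{-3/2}\big).$$
Together with the earlier estimate for $e$, this shows that $P_i,Q_i$ are bounded in $C^{0,1/2}$ on bounded sets, uniformly in $\lambda$.

If $x\in B$ and $|z-x|\le C/\lambda$, then $z-z'=x-x'+O(\lambda^{-1})$ on $\operatorname{supp}\gamma_i$. Therefore
$$P_i=2A_i(x)+O(\lambda^{-1}),\qquad Q_i=-2A_i(x)+O(\lambda^{-1}).\tag{8}$$

2. *The reduced cost.* Let $x,y\in B$. By (8), $c_\alpha(x,\cdot,\cdot,y)$ has a positive definite Hessian on the convex set (4), which contains all its minimizers. So the minimizer $(z,w)$ is unique and depends continuously on $(x,y)$. It solves
$$z-w+\lambda\nabla_zV_1(x,z)=0,\qquad w-z+\lambda\nabla_wV_2(y,w)=0.$$
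After division by $\lambda$, the implicit function theorem and (8) show that $(z,w)$ is a $C^1$ function of $(x,y)$ with derivative bounded by $C$. Differentiating in $y$ gives
$$(I+\lambda P_1)D_yz=D_yw,\qquad(I+\lambda P_2)D_yw-D_yz=-\lambda Q_2 .$$
By the envelope theorem, $\nabla_x\bar c=\lambda\nabla_xV_1(x,z)$ and $\nabla_y\bar c=\lambda\nabla_yV_2(y,w)$. Hence $\bar c\in C^2(B\times B)$ and
$$M:=-D_y\nabla_x\bar c=Q_1^\top\big(P_2P_1+\lambda^{-1}(P_1+P_2)\big)^{-1}Q_2 .$$
Inserting (8), the matrices $A_1$ and $A_2$ cancel. We conclude that
$$|M-I|\le C/\lambda,\qquad[M]_{C^{0,1/2}(B\times B)}\le C.\tag{9}$$

3. *Passage to the limit.* We claim that, for large $\lambda$, every $y\in Y$ has only one partner $x$ with $(x,y)\in\operatorname{supp}\sigma$. Otherwise there are minimizers for some $\lambda_n\to\infty$ and points $(x_n,y_n),(x_n',y_n)\in\operatorname{supp}\sigma_n$ with $x_n\ne x_n'$ and $y_n$ in the moved copy of $Y$.

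We pass to a subsequence along which the rigid motions converge, and we let $\Omega_i$ denote the limit positions. We may also assume that $\sigma_n\to\sigma_\infty$ weakly, that $\operatorname{supp}\sigma_n\to\Gamma_\infty$ in the Hausdorff sense, and that $(x_n,y_n)\to(x_0,y_0)$ with $y_0\in\Omega_2$.

By Lemma A.1 and (9), the set $\Gamma_\infty\supset\operatorname{supp}\sigma_\infty$ is $\langle\cdot,\cdot\rangle$-monotone. So $x\in\partial\psi(y)$ on $\Gamma_\infty$ for a convex $\psi$, and $\nabla\psi$ is the quadratic optimal map from $\xi_2$ to $\xi_1$.

Caffarelli's theorem states that the optimal map between smooth densities, bounded above and below on bounded open sets, is smooth inside the source if the target is convex (Caffarelli, 1992; see De Philippis & Figalli, 2015, Thm. 1.1). Thus $\psi\in C^\infty(\Omega_2)$ and $\det\nabla^2\psi=|\Omega_1|/|\Omega_2|$. In particular, $\nabla\psi$ is a local diffeomorphism, and $x_0=\nabla\psi(y_0)\in\Omega_1$. Since $\nabla^2\psi(y_0)\succ0$, the convex set $\{y:x_0\in\partial\psi(y)\}$ consists of $y_0$ alone.

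4. *Blow-up.* Put $N:=\nabla^2\psi(y_0)^{1/2}$ and $M_n:=M(x_n,y_n)$. For small $s>0$, we use the coordinates
$$x=x_n+sN\bar x,\qquad y=y_n+sM_n^{-1}N^{-1}\bar y,$$
and the function $b:=-s^{-2}\bar c$. We verify the assumptions of Lemma A.3, choosing first $s$ small and then $n$ large.

The mixed derivative of $b$ is $NMM_n^{-1}N^{-1}$. By (9), it differs from $I$ by at most $C's^{1/2}(|\bar x|+|\bar y|)^{1/2}$, where $C'$ is independent of $s$ and $n$. This gives (iii).

On $B_2$, the two marginals have constant densities with ratio $\det M_n\,(\det N)^2|\Omega_2|/|\Omega_1|=\det M_n\to1$. After multiplying $\sigma_n$ by a constant, this gives (ii).

For (i), consider $\Gamma_\infty$ in the limit coordinates. The point $(x_0,y_0)$ is the only point of $\Gamma_\infty$ with $x=x_0$ or $y=y_0$. By compactness, the points with $\min\{|\bar x|,|\bar y|\}\le1$ approach it as $s\to0$. Near this point, $\Gamma_\infty$ lies on the graph of the local diffeomorphism $\nabla\psi$, so Taylor's formula gives $|\bar x-\bar y|=O(s)$. We fix $s$ so that this is at most $\eta/2$. Then (i) holds for large $n$ by Hausdorff convergence.

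Lemma A.3 yields $x_n'=x_n$, a contradiction. This proves the claim of step 3. By step 2, the pair $(x,y)$ determines $(z,w)$. So $\tau$ is a continuous bijection from the compact set $\tau^{-1}(Y)$ onto $Y$, which proves the first assertion.

5. *Homology.* The set $X_2$ is a compact topological manifold with boundary, so its boundary has a collar (Brown, 1962). Hence there is a deformation retraction $j\colon X_2\to Y$ onto a compact set $Y\subset\Omega_2$. For $\lambda\ge\lambda_Y$, let $\iota\colon Y\to S_1$ be the inverse of $\tau$ over $Y$. Then $\tau\circ(\iota\circ j)=j$ is homotopic to the identity of $X_2$. This proves the second assertion.

6. *Holes.* We use Borsuk's criterion: a point $y_*$ outside a compact set $X\subset\mathbb R^d$ lies in a bounded component of its complement if and only if $e(\cdot-y_*)\colon X\to\mathbb S^{d-1}$ is not null-homotopic (Dugundji, 1966, Ch. XVII).

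Let $y_*$ be the center of the given ball, and let $C/\lambda<r$, where $C$ is now the constant of Proposition 4.1. The map $e(\cdot-y_*)$ is not null-homotopic on $X_2$, and hence not on $Y$. Since $|T(\iota(y))-y|\le C/\lambda$, it is homotopic on $Y$ to $e(T\circ\iota-y_*)$. As $T\circ\iota$ takes values in $S_2$, the map $e(\cdot-y_*)$ is not null-homotopic on $S_2$.

Thus $y_*$ lies in a bounded component $O$ of $\mathbb R^d\setminus S_2$. By Proposition 4.1, $O$ contains the open ball of radius $r-C/\lambda$ around $y_*$. By Proposition 3.1, $T^{-1}(O)$ is a bounded component of $\mathbb R^d\setminus S_1$ and contains an open ball of radius $(r-C/\lambda)/L$.

Finally, every bounded component of $\mathbb R^d\setminus S_1$ lies in the convex hull of $S_1$, hence within $C/\lambda$ of the convex set $X_1$. Every point of $X_1$ is within $C/\lambda$ of $S_1$. This gives the upper bound $2C/\lambda$. $\square$

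**Proof of Proposition 5.1.** Suppose that the map inducing $\gamma_1$ sends $x\ne\tilde x$ to the same point $z$. Choose $(x,z,w,y)\in\operatorname{supp}\alpha$. By (3), the only supergradient of $\mathcal H(x,\cdot,w,y)$ at $z$ is zero.

On the other hand, formula (5) gives a supergradient for any choice of $e(0)$ in the closed unit ball. Since $(\tilde x,z)$ is an atom of $\gamma_1$ and $d_{X_1}(x,\tilde x)>0$, different choices give different vectors. This is a contradiction.

So both maps are injective, and $\mu_i$ has $n_i$ atoms with the weights of $\xi_i$. By Proposition 3.1, $T$ is a weight-preserving bijection between these atoms. $\square$

**Proof of Proposition 5.2.** The first part of Lemma A.1 holds verbatim on the lattice. The formula for $u_1$ defines a $2\lambda$-concave function on all of $\mathbb R^d$. Thus, for every lattice point $w$, the function $H(\cdot,w)$ is $L$-concave on $\mathbb R^d$ and nonnegative on the lattice, and $H$ vanishes on $\operatorname{supp}\pi$.

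Put $s:=\sqrt d\,h/2$. Every point of $\mathbb R^d$ is the mean of a random lattice point with total variance at most $s^2$. Jensen's inequality for the concave function $H(\cdot,w)-\frac L2|\cdot|^2$ therefore gives $\tilde H:=H+\frac L2s^2\ge0$ on $\mathbb R^d\times h\mathbb Z^d$.

Let $p$ be a supergradient of $u_1$ at $z$. Applying (3) to $\tilde H(\cdot,w)$, we get $|p+z-w|\le Ls$. Likewise, the supergradients of $\tilde H(\cdot,w')$ at $z'$ have norm at most $Ls$. By (2),
$$\tilde H(z,w')\le\tfrac L2\big(|z-z'|+s\big)^2 .$$
A further application of (3) gives $|p+z-w'|\le L(|z-z'|+s)$. Hence $|w-w'|\le L(|z-z'|+2s)$. The reverse estimate follows by symmetry. $\square$
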